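# Tight Analysis of the Max-Min Ant System in the Dueling Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Max-Min Ant System with iteration-best update (MMAS-ib) on Dueling Bandits with $n$ arms, learning rate $\rho$ and pheromone bound $\tau_{\min}$. Brandt, Hammer, Kötzing and Sander considered a Condorcet winner that wins each duel with probability at least $1-p\ge 3/4$. They showed that its pheromone reaches $1-O(p+n\tau_{\min})$ in expected time $O(1/(\tau_{\min}\rho)+\log(1/p)/\rho)$.

We treat every winning probability $1/2+\delta$ and determine the run time. Suppose that $\rho\le2\delta$ and $n^{-O(1)}\le\tau_{\min}\le 2\delta/(5n)$. Then the winner's pheromone reaches $1-O(n\tau_{\min}+n\min\{\rho,\tau_{\min}\}/\delta)$ in worst-case expected time
$$\Theta\left(\frac{\log n}{\delta\rho}+\frac{e^{-\lambda/(n\rho)}}{\delta\,\tau_{\min}}\right),\qquad\text{where }\frac{\lambda}{1-e^{-\lambda}}=1+2\delta .$$
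Thus the error term $p$ disappears. For constant $\delta$, the best guarantee drops from quadratic to linear in $n$, which is optimal. We also bound the pheromone at all later times. Finally, for small learning rates, we show that $(n-2)\tau_{\min}=2\delta$ is the exact threshold between a run time linear in $1/\rho$ and one exponential in $1/\rho$.

## 1 Introduction

A randomized search heuristic has to divide its effort between options that have performed well and options about which it knows little. In an estimation of distribution algorithm (EDA), two parameters govern this *exploration–exploitation tradeoff*. The learning rate determines how quickly the sampling distribution follows the observations, and a lower bound on the sampling probabilities keeps all options available.

*Dueling Bandits* isolate this tradeoff for comparison-based algorithms; see [2] for a survey. There are $n$ options, called *arms*, and a query to two of them returns a random winner. The aim is to find the *Condorcet winner*, an arm that beats each other arm with probability at least $1/2+\delta$. Tournament algorithms that know $\delta$ find it with error probability $\eta$ from $O(n\delta^{-2}\log(1/\eta))$ queries, and this order is optimal in the worst case [7, 14]. Instance-dependent bounds are given in [12].

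Brandt, Hammer, Kötzing and Sander [3] began the analysis of search heuristics in this model. They showed that the (1+1) EA concentrates on the Condorcet winner only if that arm almost never loses. An adaptation of the ant algorithm MMAS-ib [10, 13] does much better. Their theorem for it [3, Section 6] assumes winning probabilities of at least $1-p$ with $p\le1/4$, as well as $\rho<1/n$ and $\tau_{\min}\le1/(10n)$. It bounds the expected time to reach pheromone $1-3p-O(n\tau_{\min})$ by
$$O\left(\frac1{\tau_{\min}\rho}+\frac{\log(1/p)}{\rho}\right).$$
Under these assumptions, the bound is never better than quadratic in $n$. We know of no later improvement.

Without the pheromone bound, the update rule is that of the linear learning model, whose absorption probabilities were studied by Norman [11]. In the theory of EDAs, the accidental loss of an option is called *genetic drift* [1, 4], and the usual advice is to avoid it by learning slowly. Our analysis also covers learning rates at which the winner typically falls to the pheromone bound and has to recover. These rates turn out to give the best run time.

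In Section 3 we prove our main result, Theorem 3.3. It applies to every $\delta>0$, and its target level has no error term $p$. It replaces the product $1/(\tau_{\min}\rho)$ by a sum and comes with a lower bound. The two bounds agree up to constant factors for all polynomially bounded parameters (Corollary 3.4). For example, let $p\le1/4$ and $\tau_{\min}=1/(10n)$. The run time is then $\Theta(n\log n)$ for $\rho=1/(2n)$, and $\Theta(n)$ for $\rho\ge(\ln n)/n$. Corollary 3.5 gives the detailed comparison with [3].

In Section 4 we show that the pheromone stays high. With suitable parameters, MMAS-ib therefore matches the optimal query complexity of tournaments, unless $\delta$ or $\eta$ is extremely small (Corollary 4.2). We also show that our bound on the long-run error is tight up to a factor $O(\log(1/\delta))$.

In Section 5 we prove that a restriction $n\tau_{\min}=O(\delta)$ is necessary, and we find the exact threshold for small $\rho$.

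Section 2 collects the tools used in the proofs.

## 2 Methods and Tools

We write $[1..n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Constants in asymptotic notation are absolute unless stated otherwise. We often use that $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$.

We need additive drift in the following standard form. It follows by summing the one-step inequality up to time $\min\{S,t\}$ and letting $t\to\infty$.

**Lemma 2.1.** *Let $(X_t)$ be a bounded process with fixed $X_0$, let $D_t\ge0$ be adapted to the same filtration $(\mathcal F_t)$, and let $S$ be a stopping time.*

1. *If $\mathrm E[X_t-X_{t+1}\mid\mathcal F_t]\ge D_t$ for $t<S$, and $X_t\ge c$ for $t\le S$, then $\mathrm E[\sum_{t<S}D_t]\le X_0-c$.*
2. *If $\mathrm E[X_t-X_{t+1}\mid\mathcal F_t]\le D_t$ for $t<S$, and $S$ is almost surely finite, then $\mathrm E[\sum_{t<S}D_t]\ge X_0-\mathrm E[X_S]$.*

Our main potentials are exponential functions, an idea that goes back to Norman [11] for this update rule. We truncate them at a variable level in order to count the visits near that level. This is a discrete version of the classical computation of sojourn times for diffusions in population genetics [6].

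The function
$$G(u)=\frac{u}{1-e^{-u}}=\frac u2+\frac u2\coth\frac u2$$
is convex on $[0,\infty)$, with $G(0)=1$ and $1/2\le G'\le1$. For $g\in(0,1]$ we define $\lambda(g)$ by $G(\lambda(g))=1+g$. Then
$$g\le\lambda(g)\le2g,\qquad \lambda(g)-\lambda(g_0)\le2(g-g_0)\quad\text{for }g_0\le g. \tag{1}$$

**Lemma 2.2.** *Let $g\in(0,1]$, $\lambda=\lambda(g)$ and $y\in(0,1]$. Let $B$ be a Bernoulli variable with mean $w$.*

1. *If $w\ge y(1+g(1-y))$, then $\mathrm E[e^{-\lambda(B-y)}]\le1$.*
2. *If $w\le y(1+g(1-y))$ and $y\le b\le1/2$, then $\mathrm E[e^{-\Lambda(B-y)}]\ge1$ for $\Lambda=\lambda/(1-gb)$.*

*Proof.* For $u>0$, the expectation $\mathrm E[e^{-u(B-y)}]$ decreases in $w$, and it equals $1$ at
$$w=\frac{1-e^{-uy}}{1-e^{-u}}=y\,\frac{G(u)}{G(uy)} .$$

For part 1, note that $(e^{-v}-1+v)/v^2=\int_0^1(1-z)e^{-vz}\,dz$ decreases in $v$. Hence $1-e^{-\lambda y}\le\lambda y-y^2(\lambda-1+e^{-\lambda})$. Dividing the right-hand side by $1-e^{-\lambda}$ gives $y(1+g)-y^2g$, as required.

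For part 2, let $k=1/(1-gb)\in[1,2]$, so that $ky\le1$ and $k\ge1+kgy$. Convexity gives $G(k\lambda)\ge1+kg$ and $G(k\lambda y)\le1+kgy$. Therefore
$$\frac{G(\Lambda)}{G(\Lambda y)}\ge1+\frac{kg(1-y)}{1+kgy}\ge1+g(1-y).\qquad\square$$

## 3 Stochastic Queries: the Run Time of MMAS-ib

We use the problem and the algorithm of [3].

**Definition 3.1 (Condorcet Winner Search).** An instance consists of $n\ge2$ arms and probabilities $M(i,j)=1-M(j,i)$ for $i\ne j$. Independently of the past, Query$(i,j)$ returns $i$ with probability $M(i,j)$ and $j$ otherwise. Query$(i,i)$ returns $i$. The instance has *gap* $\delta\in(0,1/2]$ if some arm, which we label $1$, satisfies $M(1,j)\ge1/2+\delta$ for all $j\neq1$.

Nothing is assumed about duels among the other arms.

> **Algorithm 1: MMAS-ib**, with parameters $\rho\in(0,1/2)$ and $\tau_{\min}\in(0,1/n)$.
>
> Set $\tau^0=(1/n,\dots,1/n)$. For $t=0,1,2,\dots$:
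> 1. Sample two arms independently from $\tau^t$ and query them.
> 2. Give the returned arm $i$ the value $(1-\rho)\tau^t_i+\rho$.
> 3. Give each other arm $j$ the value $\max\{(1-\rho)\tau_j^t,\tau_{\min}\}$.
> 4. Divide all values by their sum to obtain $\tau^{t+1}$.

We abbreviate
$$m=\tau_{\min},\quad g=2\delta,\quad \theta=\frac\rho g,\quad \mu=(n-1)m,\quad s=\frac{\mu}{1-\mu},\quad \ell=\frac m{1+\rho s},\quad r=\frac\rho{1+\rho s}.$$
Let $x_t=\tau_1^t$ be the winner's pheromone. Let $A$ be the antisymmetric matrix with $A_{ij}=2M(i,j)-1$ for $i\ne j$, so that $A_{1j}\ge g$ for $j\ne1$.

In statements about one iteration, $\tau$ and $x$ are the current values, a prime marks the next value, and expectations are conditional on $\tau$. We let $B_i$ indicate that arm $i$ is returned, and we put $\hat\tau_i=\tau_i+\rho(B_i-\tau_i)$ and $\hat x=\hat\tau_1$. A probability vector is *feasible* if all its entries are at least $\ell$. The first part of the next lemma sharpens the normalization lemma of [3].

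**Lemma 3.2.** *Let $\tau$ be feasible.*

1. *We have $\tau_i'=\max\{\hat\tau_i,m\}/Z$, where $Z=1+\sum_j(m-\hat\tau_j)_+\le1+\rho s$. In particular, $\tau'$ is feasible.*
2. *We have $\mathrm E[B_i]=\tau_i(1+(A\tau)_i)$ and $\mathrm E[(B_i-\tau_i)^2]\le2\tau_i(1-\tau_i)$. In particular, $\mathrm E[B_1]\ge x(1+g(1-x))$.*

*Proof.* Since $nm\le1$,
$$m-(1-\rho)\ell=\frac{\rho m(1+s)}{1+\rho s}\le\frac{\rho m}{1-\mu}\le\rho .$$
So the returned arm has $\hat\tau_i\ge m$, and each of the other $n-1$ arms is lifted by at most $\rho m/(1-\mu)$. As $\hat\tau$ sums to $1$, part 1 follows.

For part 2, we have $w:=\mathrm E[B_i]=\tau_i^2+2\tau_i\sum_{j\ne i}\tau_jM(i,j)=\tau_i(1+(A\tau)_i)$. From $\tau_i^2\le w\le2\tau_i$ we get $w(1-\tau_i)^2+(1-w)\tau_i^2\le2\tau_i(1-\tau_i)$. $\square$

Thus every $\tau^t$ is feasible. Throughout Sections 3 and 4 we assume
$$n\tau_{\min}\le\frac{2\delta}5\qquad\text{and}\qquad\rho\le2\delta. \tag{A}$$
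Then $\mu\le g/5$, $s\le g/4$, $\ell\ge8m/9$ and $r\ge8\rho/9$. Lemma 3.2 also gives
$$\left(1-\tfrac54\rho\right)\tau_i\ \le\ \tau_i+r\bigl(B_i-(1+s)\tau_i\bigr)\ \le\ \tau_i'\ \le\ \max\{\hat\tau_i,m\}, \tag{2}$$
because the second expression equals $\hat\tau_i/(1+\rho s)$.

With $\lambda=\lambda(g)$, we define
$$q=e^{-\lambda/(n\rho)},\qquad \beta=\min\left\{\frac sg,\ (n-1)\bigl(\sqrt m+4\sqrt\theta\bigr)^2\right\}.$$
Intuitively, $q$ is the probability that the winner is initially lost to genetic drift, and $\beta$ bounds the pheromone that remains on the other arms. We have $m\le\beta\le1/4$ and $\beta=\Theta(nm+n\min\{m,\rho\}/\delta)$.

**Theorem 3.3.** *Consider MMAS-ib on an instance with gap $\delta$, and assume* (A). *Let $\rho\beta\le\varepsilon\le1/4$, and let $T$ be the first time $t$ with $x_t\ge1-\beta-\varepsilon$.*

1. *We have*
$$\mathrm E[T]=O\left(\frac{\ln(n/\varepsilon)+q^{1/60}\ln(1/\delta)}{\delta\rho}+\frac{q}{\delta\,\tau_{\min}}\right).$$
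2. *Let $n\ge3$ and $M(1,j)=1/2+\delta$ for all $j\ne1$. With $\bar\varepsilon=\max\{\varepsilon,\beta,\theta/4\}$, we have*
$$\mathrm E[T]=\Omega\left(\frac{\ln(n/\bar\varepsilon)+q^{2}\ln(1/\delta)}{\delta\rho}+\frac{q^{1+6\delta/n}}{\delta\,\tau_{\min}}\right).$$

Before the proof we derive two consequences.

**Corollary 3.4.** *If, in addition, $n\ge3$ and $\tau_{\min},\varepsilon\ge n^{-C}$, then the worst-case value of $\mathrm E[T]$ over instances with gap $\delta$ is*
$$\Theta\left(\frac{\ln n}{\delta\rho}+\frac{e^{-\lambda/(n\rho)}}{\delta\,\tau_{\min}}\right),$$
*with constants depending only on $C$. Every instance in part 2 of the theorem attains this order.*

*Proof.* Since $\delta\ge m$, all logarithms in the theorem are $O(\ln n)$. If $q\ge m$, then $q^{6\delta/n}\ge n^{-3C/n}=\Omega(1)$. If $q<m$, then the first summand dominates both bounds. $\square$

**Corollary 3.5.** *Let $M(1,j)\ge1-p$ for all $j\neq1$, where $0<p\le1/4$, and let $\tau_{\min}\le1/(10n)$. For every $\rho\in(0,1/2)$, the level $1-3p-2n\tau_{\min}$ is reached in expected time*
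$$O\left(\frac{\ln(n/p)}\rho+\frac{e^{-1/(2n\rho)}}{\tau_{\min}}\right).$$
*The same bound holds for the level $1-3p-n\tau_{\min}$ if $\rho<1/n$ and $p\ge(n\tau_{\min})^2$. For the level $1-4n\tau_{\min}$, it holds with $\ln(1/\tau_{\min})$ in place of $\ln(n/p)$.*

*Proof.* Here $g=1-2p\ge1/2$, so (A) holds and $\lambda\ge1/2$. Moreover, $\beta\le s(1+4p)\le\mu+\frac{10}9\mu^2+\frac49p$.

Take $\varepsilon=\max\{p,\rho\beta\}$. Then $\beta+\varepsilon\le\frac32\beta+p\le2nm+3p$. Under the additional conditions, $\beta\le\mu+2p$, so both $\beta+p$ and $(1+1/n)\beta$ are at most $nm+3p$. For the last claim, use $\beta\le\frac{20}9nm$ and take $\varepsilon=\frac{16}9nm$. $\square$

*Remark.* The theorem in [3] is printed with the level $1-3p-n\tau_{\min}$, while its proof treats $1-3p-2n\tau_{\min}$. The printed level does need a condition on $p$. To see this, take $m=1/(10n)$, $\rho=1/(2n)$ and $p=10^{-4}$.

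Each query avoids arm $1$ with probability at least $((n-1)\ell)^2=0.01-o(1)$. So at any fixed time $t\ge n$, other arms have won at least $0.009n$ of the last $n$ queries, except with probability $e^{-\Omega(n)}$. By (2), an arm with $k\ge1$ of these wins has pheromone at least $kr(1-\frac54\rho)^n\ge k/(6n)\ge\ell+k/(15n)$. Hence $1-x_t\ge0.1006-o(1)>nm+3p$. For $t<n$ we have $x_t\le1/n+1/2$. Reaching the printed level therefore takes exponential time in this example.

### 3.1 Reaching a constant pheromone value

We first show that normalization costs only a small part of the exponent $\lambda$.

**Lemma 3.6.** *There is $\lambda_0\in[g/5,\lambda]$ with $\lambda_0\ge\lambda-10nm$ such that $\mathrm E[e^{-\lambda_0(x'-x)/\rho}]\le1$ whenever $x\le2/3$.*

*Proof.* Let $g_0=(g-3s)/(1+s)$ and $\lambda_0=\lambda(g_0)$. Then $g_0\ge g/5$ and $g-g_0\le4s\le5nm$, so (1) gives the bounds on $\lambda_0$.

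Put $y=(1+s)x\le5/6$. Since $3(1-x)\ge1$,
$$y(1+g_0(1-y))\le x\bigl(1+s+(g-3s)(1-x)\bigr)\le x(1+g(1-x))\le\mathrm E[B_1].$$
Lemma 2.2 gives $\mathrm E[e^{-\lambda_0(B_1-y)}]\le1$. By (2), $x'-x\ge r(B_1-y)$. Jensen's inequality for the power $r/\rho\le1$ finishes the proof. $\square$

Let
$$H=\frac1{gm}+\frac{\ln(1/m)}{g\rho}.$$

**Lemma 3.7.** *Start MMAS-ib in any feasible state, and let $S$ be the first time with $x_t\ge2/3$. Then $\mathrm E[S]=O(H)$. If $x_0\ge\max\{1/n-\rho,\,1/(3n)\}$, then*
$$\mathrm E[S]=O\left(\frac{\ln n+q^{1/60}\ln(1/\delta)}{g\rho}+\frac q{gm}\right).$$

*Proof.* Let $d=\rho/14$. For $a>0$ define
$$f_a(x)=\min\{1,e^{-\lambda_0(x-a)/\rho}\}.$$
For $x<2/3$, Lemma 3.6 and Jensen's inequality give $\mathrm E[f_a(x')]\le f_a(x)$.

Suppose that in addition $a-d\le x\le a$, so that $f_a(x)=1$. With probability at least $x$, arm $1$ is returned. Then (2) gives $x'\ge x+r/6\ge a+d$, and so $f_a(x')\le e^{-g/70}\le1-g/140$. Lemma 2.1 yields
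$$\mathrm E\Bigl[\sum_{t<S}x_t\,\mathbf 1\{a-d\le x_t\le a\}\Bigr]\le\frac{140}g f_a(x_0).$$

Every $x\in[\ell,2/3)$ satisfies
$$1\le\frac x\ell\,\mathbf 1\{x\le d\}+\frac2d\int_{\max\{d,\ell\}}^1\frac xa\,\mathbf 1\{a-d\le x\le a\}\,da ,$$
because for $x>d$ the integrand is at least $1/2$ on $[x,x+d]$. Summing over $t<S$ gives
$$\mathrm E[S]\le\frac{140}g\left(\frac{f_d(x_0)}\ell+\frac{28}\rho\int_{\max\{d,\ell\}}^1f_a(x_0)\,\frac{da}a\right).$$
Since $f_a\le1$, the first claim follows.

For the second claim, consider first the term $f_d(x_0)/\ell$. If $m>\rho$, it is $O(1/\rho)$. If $m\le\rho$, then $f_d(x_0)\le e^{-\lambda_0(1/n-2\rho)/\rho}\le e^{14}q$, so it is $O(q/m)$.

The part of the integral above $1/(6n)$ is at most $\ln(6n)$. Below that point we have $f_a(x_0)\le e^{-\lambda_0/(6n\rho)}\le q^{1/60}$. So the lower part, if nonempty, contributes at most
$$q^{1/60}\ln\frac{14}{6n\rho}\le q^{1/60}\left(\ln\frac3g+\frac g{n\rho}\right)\le q^{1/60}\ln\frac3g+60,$$
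where we used $q\le e^{-g/(n\rho)}$. $\square$

### 3.2 Approaching the final level

The drift of $1-x$ only leads to the error $s/g$. To obtain the second expression in $\beta$, we measure the pheromone of the other arms by a function that ignores lifting to $\tau_{\min}$.

**Lemma 3.8.** *There are a function $Y\ge0$ of the feasible state and a number $y^*\in[0,\beta]$ such that:*

1. *$7/8-x\le Y\le1-x$ and $Y-y^*\ge1-x-\beta$;*
2. *$Y'\ge Y-\frac54\rho(1-x)$;*
3. *if $x\ge1/2$, then $\mathrm E[Y']\le Y-\kappa(Y-y^*)$ for some $\kappa=\kappa(\tau)\in[\rho g/4,\rho g]$.*

*Proof.* If $\beta=s/g$, take $Y=1-x$ and $y^*=\beta$. Parts 1 and 2 follow from the definition and (2). Moreover, (2) gives $\mathrm E[x']\ge x+rx(gY-s)$, which is part 3 with $\kappa=rgx$.

Otherwise let $h=\min\{m,4\sqrt{m\theta}\}$ and define
$$\psi(u)=\int_0^u\min\left\{1,\frac{(z-m)_+}h\right\}dz,\qquad Y=(n-1)\ell+\sum_{j\ge2}\psi(\tau_j),\qquad y^*=(n-1)\ell+\frac{16\mu\theta}h .$$
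The function $\psi$ is convex, nondecreasing and $1$-Lipschitz. So part 2 follows from (2).

For $u\ge\ell$ we have $u-m-h/2\le\psi(u)\le u-\ell$. Hence
$$0\le1-x-Y\le(n-1)(m-\ell+h/2)\le\mu\left(\tfrac19+\tfrac12\right)<\tfrac18 .$$
Since $h/2\le2\sqrt{m\theta}$ and $16m\theta/h=\max\{16\theta,4\sqrt{m\theta}\}$, we also have
$$y^*+(n-1)(m-\ell+h/2)=(n-1)\left(m+\frac h2+\frac{16m\theta}h\right)\le\beta .$$
This proves part 1 and $y^*\le\beta$.

For part 3, note that $\psi$ vanishes on $[0,m]$, so (2) gives $\psi(\tau_j')\le\psi(\hat\tau_j)$. Expand $\psi(\hat\tau_j)$ to first order around $\tau_j$. If $\tau_j>4m$, the remainder is zero, because $\hat\tau_j>2m\ge m+h$. Otherwise it is at most $(\hat\tau_j-\tau_j)^2/(2h)$, which has expectation at most $4\rho^2m/h$. With $v_j=\tau_j\psi'(\tau_j)$, we obtain
$$\mathrm E[Y']\le Y+\rho\sum_{j\ge2}v_j(A\tau)_j+\frac{4\rho^2\mu}h .$$

Convexity gives $v_j\ge\psi(\tau_j)$, and $h\le m$ gives $0\le\tau_j-v_j\le m$. By antisymmetry, $\sum_{j,k\ge2}v_jA_{jk}v_k=0$. Therefore
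$$\sum_{j\ge2}v_j(A\tau)_j=x\sum_{j\ge2}v_jA_{j1}+\sum_{j,k\ge2}v_jA_{jk}(\tau_k-v_k)\le-(gx-\mu)\sum_{j\ge2}v_j\le-\frac g4\sum_{j\ge2}\psi(\tau_j).$$
This is part 3 with $\kappa=\rho g/4$. $\square$

*Proof of Theorem 3.3, part 1.* We divide the run into rounds. In each round we first wait until $x\ge2/3$. Then an *attempt* begins, which succeeds when $x\ge1-\beta-\varepsilon$ and fails when $x<1/2$.

While an attempt is running, $W:=Y-y^*$ exceeds $\varepsilon$, so $Y$ is a nonnegative supermartingale. It starts at a value of at most $1/3$, and it exceeds $3/8$ upon failure. Thus an attempt fails with probability at most $8/9$, and the expected number of rounds is at most $9$.

To bound the length of an attempt, let $F(u)=\ln(u/\varepsilon)$ for $u\ge\varepsilon$ and $F(u)=u/\varepsilon-1$ otherwise. This function is concave and increasing. For $W>\varepsilon$ and $x\geq 1/2$, we get
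$$\mathrm E[F(W')]\le F\bigl((1-\rho g/4)W\bigr)\le F(W)-\rho g/4 .$$
Also $W'\ge W-\frac54\rho(W+\beta)\ge-\frac54\varepsilon$. So $F(W)$ stays in $[-9/4,\ln(1/\varepsilon)]$ through the end of the attempt. By Lemma 2.1, the expected length is $O(\ln(1/\varepsilon)/(g\rho))$.

After a failure, (2) gives $x\ge\frac12(1-\frac54\rho)\ge\max\{1/n-\rho,1/(3n)\}$. Hence the second bound of Lemma 3.7 applies to the waiting time of every round. $\square$

### 3.3 The lower bound

*Proof of Theorem 3.3, part 2.* Now $\mathrm E[B_1]=x(1+g(1-x))$. For $b\in(1/n,1/2]$, let $S_b$ be the first time with $x_t\ge b$. Then $S_b\le T$, and $T$ is almost surely finite by part 1.

Put $\Lambda=\lambda/(1-gb)$, so that $g\le\Lambda\le2\lambda\le4g$. For $a\ge m$, now let
$$f_a(x)=\min\{1,e^{-\Lambda(x-a)/\rho}\}.$$
This function is nonincreasing and constant on $[0,m]$, so (2) gives $f_a(x')\ge f_a(\hat x)$.

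Let $x<b$. If both possible values of $\hat x$ are at most $a$, then $f_a(\hat x)=1$. If both are at least $a$, then $\mathrm E[f_a(\hat x)]\ge f_a(x)$ by Lemma 2.2. In the remaining case, $|x-a|\le\rho$ and $x\le2a$. Then $f_a$ decreases only if $B_1=1$, which has probability at most $4a$, and it decreases by at most $\Lambda\le4g$.

Let $N_a$ be the number of $t<T$ with $|x_t-a|\le\rho$. Lemma 2.1 gives
$$\mathrm E[N_a]\ge\frac{f_a(1/n)-f_a(b)}{16ga}. \tag{3}$$

*The terms $\ln n$ and $q^2\ln(1/\delta)$.* Take $b=1/2$ and $a\in[m,2/5]$. Since $\Lambda\ge\rho$ and $1/n\le2/5$, we have $f_a(1/2)\le e^{-1/10}f_a(1/n)$. Furthermore, $f_a(1/n)\ge q^2$, and $f_a(1/n)=1$ for $a\ge1/n$. Integrating (3) over $a$ yields
$$2\rho\,\mathrm E[T]\ge\int_m^{2/5}\mathrm E[N_a]\,da=\Omega\left(\frac{\ln(2n/5)+q^2\ln(1/(nm))}g\right).$$
Here $\ln(2n/5)=\Omega(\ln n)$ and $1/(nm)\ge1/\delta$.

*The last term.* Take $a=m$. If $\rho\ge g/n$, then $q\ge e^{-2}$, and (3) with $b=1/2$ gives $\mathrm E[T]=\Omega(1/(gm))$. If $\rho<g/n$, take $b=3/(2n)$. Then $f_m(b)\le e^{-1/2}f_m(1/n)$ and $f_m(1/n)\ge q^{1/(1-gb)}\ge q^{1+3g/n}$. In both cases, $\mathrm E[T]=\Omega(q^{1+3g/n}/(gm))$.

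*The term $\ln(1/\bar\varepsilon)$.* Let $z=1-x$, and consider $\ln(z+\theta)$. The relative change $U=(x-\hat x)/(z+\theta)$ satisfies
$$U\ge-\rho,\qquad \mathrm E[U]\ge-\rho g,\qquad \mathrm E[U^2]\le\frac{2\rho^2z}{(z+\theta)^2}\le\frac{\rho g}2 .$$
Lifting $\hat x$ to $m$ lowers the logarithm by at most $(m-\hat x)_+/(1-m)\le2\rho s\le\rho g/2$. Division by $Z$ can only raise it. So its expected decrease per iteration is at most $2\rho g$.

The logarithm is at least $\ln(2/3)$ initially and at most $\ln(6\bar\varepsilon)$ at time $T$. Hence $\mathrm E[T]\ge\ln(1/(9\bar\varepsilon))/(2\rho g)$. The additive constant $\ln 9$ is absorbed by the bound $\Omega(\ln n/(g\rho))$ proved above. $\square$

## 4 Stochastic Queries: the Long-Run Distribution

A hitting time does not say what the algorithm samples at a prescribed iteration. For a slightly smaller learning rate, we obtain a guarantee at every sufficiently late time.

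**Theorem 4.1.** *There are constants $c,c',C>0$ such that the following holds under* (A) *on every instance with gap $\delta$.*

1. *If $\eta\in(0,1/2]$ and $\rho\le c\delta/\ln(1/(\eta m))$, then $\Pr[x_t<1/2]\le\eta$ for all $t\ge CH\ln(1/\eta)$.*
2. *If $\rho\le c'\delta/\ln(1/m)$, then $\mathrm E[1-x_t]\le6\beta$ for all $t\ge CH\ln(1/(\rho m))$.*

*Proof.* By Lemma 3.7 and Markov's inequality, from any feasible state the level $2/3$ is reached within $O(H)$ iterations with probability at least $1/2$. Hence there is an integer $L=O(H\ln(1/\eta))$ such that, for $t\ge L$, the level is visited during $[t-L,t]$ with probability at least $1-\eta/2$.

Suppose that it is visited and that $x_t<1/2$. Let $u<t$ be the last visit. By (2), $x_{u+1}\ge2/3-\rho$, and from time $u+1$ the process falls below $1/2$ before it returns to $2/3$. For fixed $u$, Lemma 3.6 and optional stopping bound the probability of this event by
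$$e^{-\lambda_0(1/6-\rho)/\rho}\le e^{2-g/(30\rho)}.$$
Since $g\ge m$, we have $H\le2m^{-3}g/\rho$. The union bound over $u$ is therefore $O(\eta^{-1}m^{-3}e^{-g/(60\rho)})$. For small $c$ this is at most $\eta/2$, which proves part 1.

For part 2, take $\eta=\rho gm/8$. Then $\ln(1/(\eta m))\le\ln(g/\rho)+5\ln(1/m)$, so part 1 applies if $c'$ is small. For all $t$ beyond $O(H\ln(1/(\rho m)))$, Lemma 3.8 and $Y\le1$ give
$$\mathrm E[Y_{t+1}]\le(1-\rho g/4)\,\mathrm E[Y_t]+\rho g\beta+\eta .$$
After another $\lceil4\ln(2/m)/(\rho g)\rceil=O(H)$ iterations, we have $\mathrm E[Y_t]\le4\beta+m\le5\beta$. Finally, $1-x_t\le Y_t+\beta$. $\square$

For $n\ge3$, an arm with pheromone at least $1/2$ has strictly more than any other arm. Part 1 thus gives the following corollary.

**Corollary 4.2.** *Let $n\ge3$ and $\eta\in(0,1/2]$. Set $\tau_{\min}=2\delta/(5n)$ and $\rho=c\delta/\ln(1/(\eta\tau_{\min}))$. After a fixed number of*
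$$O\left(\frac{n+\ln(n/\delta)\ln(n/(\delta\eta))}{\delta^2}\,\ln\frac1\eta\right)$$
*queries, the arm with the most pheromone is the Condorcet winner with probability at least $1-\eta$.*

If $\ln(n/\delta)\ln(n/(\delta\eta))=O(n)$, this is $O(n\delta^{-2}\ln(1/\eta))$. For $\delta$ and $\eta$ below a small constant, every algorithm with error probability at most $\eta$ needs $\Omega(n\delta^{-2}\ln(1/\eta))$ queries in the worst case, even if it knows $\delta$ [7, 14]. So MMAS-ib attains the known optimal order, although it keeps no statistics about pairs of arms.

We next show that $\beta$ describes the long-run error almost exactly.

**Proposition 4.3.** *Assume* (A). *Let $M(1,j)=1/2+\delta$ for $j\ne1$, and let all other duels be fair. Then*
$$\liminf_{t\to\infty}\frac1t\sum_{u<t}\mathrm E[1-x_u]=\Omega\left(nm+\frac n\delta\min\left\{m,\frac\rho{\ln(1/\delta)}\right\}\right).$$

*Proof.* We always have $1-x\ge(n-1)\ell$, which suffices if $g>1/2$ or $\theta<m$. Otherwise define a convex function $\phi$ by $\phi(0)=\phi'(0)=0$ and
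$$\phi''(u)=\left(\frac1u+\frac\rho{u^2}\right)\mathbf 1\{\ell\le u\le\theta\}.$$
Then $0\le\phi'\le N:=\ln(1/g)+2\rho/\ell$.

Fix $j\ge2$, and let $D=r(B_j-(1+s)\tau_j)$. By (2), $\phi(\tau_j')\ge\phi(\tau_j+D)$. Also $\mathrm E[D]=-r\tau_j(gx+s)\ge-\frac54\rho g\tau_j$.

The remainder $\phi(\tau_j+D)-\phi(\tau_j)-\phi'(\tau_j)D$ is always nonnegative. Suppose that $\tau_j\le\theta/2$. With probability at least $\tau_j/2$ we have $B_j=1$, and then $D\ge\rho/3$. In this event the remainder is at least
$$\frac\rho6\int_{\tau_j}^{\tau_j+\rho/6}\phi''(u)\,du\ge\frac\rho6\cdot\frac{\rho/6}{\tau_j+\rho/6}\left(1+\frac\rho{\tau_j}\right)\ge\frac{\rho^2}{36\tau_j}.$$
Consequently, in every feasible state,
$$\mathrm E[\phi(\tau_j')]-\phi(\tau_j)\ge\frac{\rho^2}{72}\left(1-\frac{2\tau_j}\theta\right)-\frac54\rho gN\tau_j\ge\frac{\rho^2}{72}-2\rho g(N+1)\tau_j .$$
Since $\phi$ is bounded on $[0,1]$, the time average of $\mathrm E[\tau_j^u]$ has lower limit at least $\theta/(144(N+1))$. Now sum over $j$ and use $N+1=O(\ln(1/\delta)+\rho/m)$. $\square$

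This lower bound is always within a factor $O(\ln(1/\delta))$ of $\beta$. It is within a constant factor if $\delta$ is constant, if $\rho\le\delta m$, or if $\rho\ge m\ln(1/\delta)$. In particular, for $p\le1/4$ and $\rho$ as in part 2 of Theorem 4.1, the long-run error is $\Theta(n\tau_{\min})$ regardless of $p$.

## 5 The Pheromone Bound

We now drop assumption (A). The pheromone bound keeps weak arms in play, and a runner-up that beats them more reliably than the Condorcet winner does can profit from this. The result is a threshold that resembles Eigen's error threshold [5].

**Theorem 5.1.** *Let $n\ge3$ and $\gamma=2\delta-(n-2)\tau_{\min}$.*

1. *Let $\gamma>0$, $\varepsilon\in(0,1)$ and $\rho\le\gamma\varepsilon m/12$. On every instance with gap $\delta$, the level $1-\mu-\varepsilon$ is reached in expected time at most $2\ln n/(\gamma\varepsilon\rho)$.*
2. *Let $\gamma<0$. There is an instance with gap $\delta$ such that, for all $\rho\le|\gamma|m/16$, $\alpha>1$ and $t\ge0$,*
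$$\Pr[\,x_u\ge\alpha\tau_2^u\text{ for some }u\le t\,]\le(t+1)\,\alpha^{-|\gamma|m/(256\rho)}.$$

To compare the two parts, fix $n$, $m$, $\delta$ and $\varepsilon<(1-nm)/2$, and let $\rho\to0$. At the level $1-\mu-\varepsilon$ we have $\tau_2\le m+\varepsilon+o(1)$, so $x/\tau_2$ exceeds a constant $\alpha>1$. The worst-case expected time to reach this level is thus $O(1/\rho)$ for $\gamma>0$ and $e^{\Omega(1/\rho)}$ for $\gamma<0$, with constants depending on the fixed parameters.

The proof of part 1 uses the entropy potential of replicator dynamics [9]. It treats the pheromone bound in the way that entropy projections are treated in online learning [8].

*Proof.* In both parts $\rho\le m/12$. As $s\le1/m$, we get $\ell\ge m/2$ and $m-\ell\le\rho$. Put $U_i=\hat\tau_i/\tau_i-1$. By Lemma 3.2,
$$|U_i|\le\frac{2\rho}m\le\frac12,\qquad\mathrm E[U_i]=\rho(A\tau)_i,\qquad\mathrm E[U_i^2]\le\frac{4\rho^2}m. \tag{4}$$

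*Part 1.* Let $\pi=(1-\mu,m,\dots,m)$ and $V(\tau)=-\sum_i\pi_i\ln\tau_i\ge0$. Since $\pi_i\ge m$,
$$\ln Z\le\sum_i(m-\hat\tau_i)_+\le\sum_i\pi_i\ln\frac{\max\{\hat\tau_i,m\}}{\hat\tau_i}.$$
This says that $V(\tau')\le V(\hat\tau)$. With (4) we get
$$\mathrm E[V(\tau')]\le V(\tau)-\rho\,\pi^\top A\tau+4\rho^2/m.$$

By antisymmetry, $\pi^\top A\tau=\sum_{j\ge2}(\tau_j-m)c_j$, where $c_j=(A\pi)_1-(A\pi)_j$. We have $(A\pi)_1\ge g\mu$ and $(A\pi)_j\le-g(1-\mu)+(n-2)m$, so $\gamma\le c_j\le2$. As $\tau_j-m\ge-\rho$,
$$\pi^\top A\tau\ge\gamma(1-\mu-x)-2(n-1)\rho\ge\gamma(1-\mu-x)-2\rho/m .$$
Below the target level, $V$ therefore decreases in expectation by at least $\rho\gamma\varepsilon-6\rho^2/m\ge\rho\gamma\varepsilon/2$. Since $V(\tau^0)=\ln n$, Lemma 2.1 gives the claim.

*Part 2.* Let $A_{1j}=g$ for $j\ge2$, let $A_{2j}=1-|\gamma|/4$ for $j\ge3$, and let all remaining duels be fair. The mass $y=\sum_{j\ge3}\tau_j$ is at least $(n-2)m-\rho/m$. Hence
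$$(A\tau)_2-(A\tau)_1=(1-|\gamma|/4)\,y-g\ge|\gamma|/2 .$$
For $\xi=\ln(1+U_1)-\ln(1+U_2)$, the estimates (4) give
$$\mathrm E[\xi]\le-\frac{\rho|\gamma|}2+\frac{4\rho^2}m\le-\frac{\rho|\gamma|}4,\qquad|\xi|\le\frac{8\rho}m,\qquad\mathrm E[\xi^2]\le\frac{64\rho^2}m .$$
With $k=|\gamma|m/(256\rho)$ we have $|k\xi|\le1$, and so $\mathrm E[e^{k\xi}]\le1+k\mathrm E[\xi]+k^2\mathrm E[\xi^2]\le1$.

Let $R=(x/\tau_2)^k$. By Lemma 3.2, $x'/\tau_2'\le\max\{\hat x/\hat\tau_2,1\}$, and therefore $\mathrm E[R']\le R+1$. Initially $R=1$. Stop the process at time $t$ or as soon as $R\ge\alpha^k$. The stopped value has expectation at most $t+1$, and Markov's inequality gives the claim. $\square$

The threshold does not occur in the Plackett-Luce model. There $A_{1k}\ge A_{jk}$ for all $j$ and $k$, so $c_j\ge g(1-\mu)$. Part 1 then holds for every $\tau_{\min}<1/n$, with $\gamma$ replaced by $2\delta(1-\mu)$.

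## 6 Conclusion

MMAS-ib concentrates on a Condorcet winner of any strength, provided that $\rho$ and $n\tau_{\min}$ are small compared to the gap. Its run time is the sum of a learning time and a recovery time, the latter weighted by the risk of genetic drift. Because recovery is cheap when $\tau_{\min}$ is of order $\delta/n$, learning rates far above $1/n$ make the algorithm as efficient in the worst case as dedicated tournament methods.

Some questions remain open. Our upper and lower run time bounds can differ when $\delta$, $\tau_{\min}$ or $\varepsilon$ is superpolynomially small. Our bounds on the long-run error differ by up to a factor of order $\ln(1/\delta)$ when $\delta\tau_{\min}<\rho<\tau_{\min}\ln(1/\delta)$. Finally, we have located the exact threshold for $\tau_{\min}$ only for small learning rates.

## References

[1] F. Ben Jedidia, B. Doerr, M. S. Krejca. Estimation-of-distribution algorithms for multi-valued decision variables. arXiv:2302.14420, 2023.

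[2] V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul, E. Hüllermeier. Preference-based online learning with dueling bandits: a survey. *Journal of Machine Learning Research* 22, 2021.

[3] J. Brandt, B. Hammer, T. Kötzing, J. Sander. Analysis of search heuristics in the multi-armed bandit setting. *GECCO Companion*, 2026. arXiv:2604.08109.

[4] B. Doerr, W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation* 24, 2020.

[5] M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften* 58, 1971.

[6] W. J. Ewens. *Mathematical Population Genetics I*. Springer, 2004.

[7] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23, 1994.

[8] M. Herbster, M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research* 1, 2001.

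[9] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[10] F. Neumann, D. Sudholt, C. Witt. A few ants are enough: ACO with iteration-best update. *GECCO*, 2010.

[11] M. F. Norman. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology* 5, 225–241, 1968.

[12] E. M. Saad, V. Thuot, N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

[13] T. Stützle, H. H. Hoos. MAX-MIN Ant System. *Future Generation Computer Systems* 16, 2000.

[14] P. Wang, Y.-X. Ding. Tree-guided identify-then-exploit: a unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
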